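# Necessary and Sufficient Transversality Conditions for Multisector Stochastic Problems with Bounded Elasticities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies interior paths of a multisector stochastic growth model in which elasticities of substitution and relative risk aversion are bounded away from zero and infinity. Optimality means weak maximality; stationarity, discounting, and convergence of the objective are not assumed. We give a transversality condition that involves only the quantities and marginal values along the path. It is (i) necessary for optimality, (ii) sufficient against all paths bounded by a multiple of the given path, and (iii) necessary and sufficient for optimality when elasticities of substitution are uniformly below one and relative risk aversion is uniformly above one. Once logarithmic utility is admitted, no condition on these data is necessary and sufficient in general. Two simpler characterizations hold without the restriction in (iii). If the expected value of capital does not tend to infinity, a path is optimal iff each good is divided among its uses in proportion to the consumption value they generate. If consumption and investment shares are bounded away from zero, a path is optimal iff it satisfies the Euler equations and the reciprocals of the expected values of output have a divergent sum.

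Keywords: Transversality condition, weak maximality, multisector stochastic growth, Cass criterion.

JEL Classification Numbers: C61, D90, O41

## 1 Introduction

The examples of Shell (1969) and Halkin (1974) show that an optimal path can violate the standard transversality condition (STVC), which requires the value of stocks to vanish at infinity. They raise two questions. When is the STVC necessary? And what transversality condition (TVC) takes its place when it is not?

Much is known about the first question. Deterministic results are due to Weitzman (1973), Ekeland and Scheinkman (1986), and Kamihigashi (2001), and stochastic ones to Zilcha (1976), Takekuma (1992), and Kamihigashi (2003, 2005). Kamihigashi (2003), our starting point, derives the STVC from a summable bound on the loss caused by scaling the optimal path down. With constant relative risk aversion (CRRA), such a bound is available if lifetime utility is finite or returns are homogeneous. Otherwise the STVC can fail.

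The answers to the second question are less complete. Michel (1990) characterizes optimality in concave deterministic problems, and Kamihigashi (2003) extends the necessity part to uncertainty. Their condition must be checked against every feasible path that avoids an infinite loss. For stationary undiscounted models, bounded values replace vanishing values (Gale, 1967; Zilcha, 1978). In continuous time, Khlopin (2019) gives deterministic necessary conditions without asymptotic assumptions, and Belyakov et al. (2025) give stochastic sufficient conditions.

The closest precedent is the deterministic one-good model. There a competitive path is weakly maximal iff it is efficient (Brock, 1971). Under curvature bounds, efficiency is equivalent to divergence of a series of reciprocal prices (Cass, 1972). Cass's efficiency criterion has been extended to general capital accumulation models (Benveniste, 1976) and to uncertainty (Zilcha, 1990; Chattopadhyay and Gottardi, 1999). These extensions do not concern the maximization of expected utility, where gains in some states can pay for losses in others.

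This paper answers the second question for interior paths of a stochastic model with many goods and bounded elasticities. Shocks and discounting are arbitrary, and factor shares and saving rates may approach zero or one. Our TVC refers to a planner who expects the world to end at a remote random date. It requires the given path to satisfy that planner's Euler equations, with zero terminal prices, up to an arbitrarily small total error. The error is measured by a formula that does not depend on the elasticities.

This TVC is necessary (Theorem 2.1). It is sufficient against all paths bounded by a multiple of the given one, and against all feasible paths when goods are complements (Theorem 2.2). By complements we mean that elasticities of substitution are uniformly below one and relative risk aversion is uniformly above one. Some such restriction is unavoidable: two economies can agree to first order along a path that is optimal in only one of them (Proposition 2.1). Without complementarity, we characterize optimality when the value of capital does not tend to infinity (Theorem 3.2), and we obtain a Cass-type characterization under bounds on value shares (Theorem 3.3). We know of no earlier characterizations of this kind for nonstationary multisector stochastic models with divergent objectives.

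Our approach rests on a change of variables that makes the bounds on utility and production linear. All curvature then lies in the division of a good among its uses, and every economy in our class leads to the same quadratic problem. The TVC is the dual of that problem. Testing an undominated choice against a sequence of priors, here over horizons, is an idea from the theory of admissibility (Stein, 1955; Brown, 1971). Convex combinations over horizons also appear in Khlopin (2019).

Section 2 presents the model and the TVC. Section 3 gives the simpler characterizations, Section 4 applications, and Section 5 concluding remarks. Proofs are in Appendix A.

## 2 The General Case

Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $\{\mathcal F_t\}$, and let $E_t$ denote expectation given $\mathcal F_t$. Relations between random variables hold with probability one. We set $0\cdot(\pm\infty)=0$ and $0/0=0$.

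There are finite sets $I$ of *goods* and $J$ of *uses*. Use $j$ draws on good $i(j)$, and $J_i\neq\emptyset$ is the set of uses of good $i$. The problem is

$$
\begin{cases}
\text{“}\max\ \sum_{t=0}^\infty Eu_t(x_t)\text{”}\\
\text{s.t. } x_t:\Omega\to\mathbb R^J_+ \text{ is } \mathcal F_t\text{-measurable},\quad \sum_{j\in J_i}x_{t,j}\le y_{t,i},\\
\phantom{\text{s.t. }} y_0 \text{ given},\quad y_{t+1}=f_{t+1}(x_t).
\end{cases}\tag{2.1}
$$

A use may enter utility and any number of production functions. A primary factor is a good whose supply does not depend on $x$. A sequence satisfying the constraints is a *feasible path*.

**Assumption 2.1.** $y_0$ is $\mathcal F_0$-measurable. The functions $u_t:\mathbb R^J_+\times\Omega\to[-\infty,\infty)$ and $f_t:\mathbb R^J_+\times\Omega\to\mathbb R^I_+$ are jointly measurable when $\Omega$ carries $\mathcal F_t$. Along every feasible path, $Eu_t(x_t)$ exists in $[-\infty,\infty)$.

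Let $x^*$ be a feasible path with $Eu_t(x_t^*)$ finite for each $t$. A feasible path $x$ *overtakes* $x^*$ if $\liminf_T G_T(x)>0$, where

$$G_T(x)=\sum_{t=0}^T E[u_t(x_t)-u_t(x_t^*)].$$

We call $x^*$ *optimal* if no feasible path overtakes it. This is weak maximality (Brock, 1970), the criterion used by Kamihigashi (2003).

**Assumption 2.2.** For all $t,i,j$, we have $x^*_{t,j}>0$ and $\sum_{j\in J_i}x^*_{t,j}=y^*_{t,i}$. We are given $\mathcal F_t$-measurable $b_{t,j}\ge0$ and $a_{t,ij}\ge0$ with $Eb_{t,j}<\infty$, $\sum_ja_{t,ij}\le1$, and $a_{0,ij}=0$.

Let $s_{t,j}=x^*_{t,j}/y^*_{t,i(j)}$. In a differentiable model, the next two assumptions make $b_{t,j}=x^*_{t,j}\,\partial u_t/\partial x_j$ and make $a_{t+1,ij}$ the elasticity of $f_{t+1,i}$ with respect to $x_j$, both evaluated at $x_t^*$.

Define $\psi_\rho(v)=(v^\rho-1)/\rho$ and $\psi_0=\ln$, extended to $v=0$ by taking limits. For $\lambda\in\mathbb R^J_+$, let $\lambda x$ be the componentwise product.

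**Assumption 2.3.** There is $r>0$ such that for all $t$, $i$, and $\lambda\in[1/2,2]^J$,

$$
u_t(\lambda x_t^*)-u_t(x_t^*)\ge\sum_jb_{t,j}\psi_{-r}(\lambda_j),\qquad
\psi_{-r}\!\left(\frac{f_{t+1,i}(\lambda x_t^*)}{y^*_{t+1,i}}\right)\ge\sum_ja_{t+1,ij}\psi_{-r}(\lambda_j).
$$

**Assumption 2.4.** There is $\rho<1$ such that for all $t$, $i$, and $\lambda\in\mathbb R^J_+$,

$$
u_t(\lambda x_t^*)-u_t(x_t^*)\le\sum_jb_{t,j}\psi_{\rho}(\lambda_j),\qquad
\psi_{\rho}\!\left(\frac{f_{t+1,i}(\lambda x_t^*)}{y^*_{t+1,i}}\right)\le\sum_ja_{t+1,ij}\psi_{\rho}(\lambda_j).
$$

Thus each function lies between two constant-elasticity (CES) functions tangent to it along the path. This is what we mean by bounded elasticities. Necessity uses only the lower bound, and sufficiency only the upper bound. Goods are *complements* if Assumption 2.4 holds with $\rho<0$.

**Remark 2.1.** The relative output of a CES aggregator is a weighted power mean of its relative inputs, and power means increase with the exponent. Hence both bounds hold for any nesting of CES aggregators of uses and fixed factors with exponents in $[-r,\rho]$. Utility may be any sum of terms $\beta_tU(c)$, where $\beta_t\ge0$ is random, $c$ is such an aggregate, and $U$ is increasing with relative risk aversion in $[1-\rho,1+r]$. The lower bound also permits the exponent one, and hence linear capital accumulation. Assumption 2.4 remains true if $\rho$ is increased.

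A *valuation* is an adapted sequence of integrable vectors $W_t\in\mathbb R^I_+$. We read $W_{t,i}$ as $p_{t,i}y^*_{t,i}$, where $p_t$ is a vector of present-value prices. A valuation is *competitive* if it satisfies the Euler equations

$$s_{t,j}W_{t,i(j)}=b_{t,j}+E_t\sum_ia_{t+1,ij}W_{t+1,i}.\tag{2.2}$$

It is *terminating* if $W_t=0$ after some nonrandom date.

A *horizon* is a probability distribution $\mu$ on $\mathbb Z_+$ with finite support. Let $\bar\mu_t=\sum_{T\ge t}\mu_T$. Given a horizon $\mu$ and a terminating valuation $W$, define the cost of use $j$ and the return to it by

$$C_{t,j}=s_{t,j}W_{t,i(j)},\qquad R_{t,j}=\bar\mu_tb_{t,j}+E_t\sum_ia_{t+1,ij}W_{t+1,i}.$$

The equations $R=C$ are the Euler equations of a planner whose last period is drawn from $\mu$. We measure their total error by

$$
\Delta(\mu,W)=\sum_{t=0}^\infty E\left[\sum_i\Big|\sum_{j\in J_i}(R_{t,j}-C_{t,j})\Big|+\sum_j\frac{(R_{t,j}-C_{t,j})^2}{R_{t,j}+C_{t,j}}\right].
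$$

Our TVC is

$$\forall N\in\mathbb Z_+,\qquad\inf\{\Delta(\mu,W):\ \bar\mu_N=1,\ W\text{ terminating}\}=0.\tag{2.3}$$

**Theorem 2.1.** *Under Assumptions 2.1–2.3, if $x^*$ is optimal, then TVC (2.3) holds. It is enough that no feasible path with $x^*/2\le x\le2x^*$ overtakes $x^*$.*

**Theorem 2.2.** *Let Assumptions 2.1, 2.2, and 2.4 and TVC (2.3) hold.*

(i) *No feasible path with $x\le\bar\lambda x^*$ for some constant $\bar\lambda$ overtakes $x^*$.*

(ii) *If $\rho<0$, then $x^*$ is optimal.*

Under Assumptions 2.1–2.4 with complements, therefore, $x^*$ is optimal iff (2.3) holds. The condition depends only on $(a,b,s)$. In particular, optimality is unaffected by any change in risk aversion or substitutability that preserves these data and keeps the economy in the class.

The Euler equations and the STVC together imply (2.3). Indeed, take a competitive valuation, set it to zero after $T$, and let $\mu_T=1$. Errors occur only at $T$, and $\Delta$ is at most twice the expected value of the capital left at $T$.

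Condition (2.3) is weaker because misallocation among the uses of a good is charged only to second order. Spreading the horizon over many dates can then make $\Delta$ small even if the value of capital stays large.

The valuation can often be eliminated from (2.3). Set $X^T_t=0$ and $Y^T_t=0$ for $t>T$. For $t\le T$, define

$$X^T_{t,j}=b_{t,j}+E_t\sum_ia_{t+1,ij}Y^T_{t+1,i},\qquad Y^T_{t,i}=\sum_{j\in J_i}X^T_{t,j}.\tag{2.4}$$

Thus $X^T_{t,j}$ is the value of consumption through date $T$ that is imputed to use $j$ at date $t$ by factor shares. Let $X^\mu=\sum_T\mu_TX^T$ and $Y^\mu=\sum_T\mu_TY^T$.

Define also the average period of production by $\ell_{0,i}=1$ and $\ell_{t+1,i}=1+\sum_ja_{t+1,ij}\ell_{t,i(j)}$.

**Assumption 2.5.** There is a constant $L$ such that $\ell_{t,i}\le L$ for all $t$ and $i$.

This holds, for example, if primary and fixed factors have a share bounded away from zero in every industry.

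**Theorem 2.3.** *Under Assumptions 2.1, 2.2, and 2.5, TVC (2.3) is equivalent to*

$$
\forall N\in\mathbb Z_+,\qquad\inf_{\mu:\,\bar\mu_N=1}\ \sum_{t=0}^\infty E\sum_j\frac{(X^\mu_{t,j}-s_{t,j}Y^\mu_{t,i(j)})^2}{X^\mu_{t,j}+s_{t,j}Y^\mu_{t,i(j)}}=0.\tag{2.5}
$$

*Without Assumption 2.5, (2.5) still implies (2.3).*

**Remark 2.2.** Suppose Assumption 2.4 holds with $\rho=0$, as it does for Cobb–Douglas technologies with risk aversion at least one. If Assumption 2.5 holds and $s_{t,j}\ge\eta>0$, induction gives $\ln(x_{t,j}/x^*_{t,j})\le\ell_{t,i(j)}\ln(1/\eta)$ on every feasible path. The TVC is then sufficient for optimality by Theorem 2.2(i).

In general, however, Theorem 2.2(ii) does not extend to $\rho=0$, and no other first-order condition can do better.

**Proposition 2.1.** *There are two deterministic two-good economies satisfying Assumptions 2.1–2.5, one with $\rho=-1$ and one with $\rho=0$, that have the same technology, the same path $x^*$, and the same $(a,b,s)$, such that $x^*$ is optimal in the first but not in the second.*

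## 3 Conditions on the Value of Capital

The results of this section do not require complementarity. The imputed values in (2.4) increase with $T$. Let $X$ and $Y$ be their limits, which may be infinite, and define

$$K^T_{t,j}=X^T_{t,j}-b_{t,j}\quad(t\le T),\qquad K_{t,j}=X_{t,j}-b_{t,j},\qquad q_t=E\sum_jK_{t,j}.$$

We call $q_t$ the *expected value of capital*. Backward induction shows that $Y\le W$ for every competitive valuation $W$.

Fix disjoint, possibly empty, sets of *consumption uses* $J^c$ and *investment uses* $J^k$. A consumption use has $a_{t,ij}=0$ for all $t,i$, and an investment use has $b_{t,j}=0$ for all $t$. Let $s^c_{t,i}$ and $s^k_{t,i}$ be the total shares of good $i$ going to each kind. Define

$$m_t=E\sum_is^k_{t,i}\sum_{j\in J_i\cap J^c}b_{t,j},$$

the expected value of consumption weighted by saving rates. Below, divergence of a series of reciprocals means divergence of every tail, with $1/0=\infty$.

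**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, TVC (2.3) implies*

$$\forall t,j,\qquad X_{t,j}=s_{t,j}Y_{t,i(j)},\tag{3.1}$$

$$\sum_t\frac1{m_t}=\infty.\tag{3.2}$$

*Hence both conditions are necessary for optimality under Assumptions 2.1–2.3.*

Condition (3.1) says that each good is divided among its uses in proportion to the consumption value imputed to them. In the logarithmic Cobb–Douglas economy, this is the decision rule of Long and Plosser (1983).

When $Y$ is integrable, (3.1) says that $Y$ is a competitive valuation. It is then the Euler equations together with a requirement that all value be traceable to consumption. In this respect it resembles the explicit adjoint formula of Aseev and Kryazhimskiy (2004), with shares as the controls.

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold, and suppose $\liminf_tq_t<\infty$. Then $x^*$ is optimal iff (3.1) holds.*

No share is required to stay away from zero here. The theorem thus allows exhaustible resources and constant-returns sectors alongside sectors in which the value of capital does not vanish.

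**Theorem 3.3.** *Let Assumptions 2.1–2.4 hold. Suppose there are $\eta\in(0,1)$ and $n\in\mathbb N$ such that $m_t\ge\eta q_t$ and $K^{t+n}_{t,j}\ge\eta K_{t,j}$ for all $t,j$. Then $x^*$ is optimal iff (3.1) holds and $\sum_t1/q_t=\infty$.*

The second hypothesis says that a fixed fraction of the value of every investment is consumed within $n$ periods. A simple special case follows.

**Corollary 3.1.** *Let Assumptions 2.1–2.4 hold, and suppose $s^c_{t,i},s^k_{t,i}\ge\eta>0$ for all $t,i$. Then $x^*$ is optimal iff there is a competitive valuation $W_{t,i}=p_{t,i}y^*_{t,i}$ such that*

$$\sum_t\frac1{E[p_t\cdot y_t^*]}=\infty.\tag{3.3}$$

This is a counterpart of Cass's (1972) criterion for optimality with many goods under uncertainty. Note that the expectation is taken before the reciprocal.

## 4 Applications

### 4.1 Convergent and Undiscounted Problems

We first recover the STVC.

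**Proposition 4.1.** *Let Assumptions 2.1–2.3 hold and let $x^*$ be optimal. Suppose either* (i) *$\sum_tE\sum_jb_{t,j}<\infty$, or* (ii) *$\mathcal F_0$ is trivial, every good has a consumption use, and $\sum_ja_{t,ij}=1$ for all $i$ and $t\ge1$. Then $Y$ is a competitive valuation and $q_t\to0$.*

For utility defined on a constant-returns consumption aggregate, case (i) covers discounted logarithmic utility and other CRRA utility with finite lifetime value. Case (ii) covers constant returns in production. These are the analogues, in our model, of the applications in Kamihigashi (2003).

**Proposition 4.2.** *Let Assumptions 2.1–2.5 hold, and suppose $\sup_tE\sum_jb_{t,j}<\infty$. Then $x^*$ is optimal iff there is a competitive valuation $W$ with $\sup_tE\sum_iW_{t,i}<\infty$.*

This is a bounded-value condition of the kind found in Gale (1967) and Zilcha (1978). It requires neither stationary shocks nor a golden-rule path.

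### 4.2 Random Discounting

Consider a Long–Plosser economy. Good $i$ is consumed in amount $c_i$ and used in industry $h$ in amount $k_{hi}$, with

$$u_t=\beta_t\sum_i\theta_i\ln c_i,\qquad f_{t,h}=A_{t,h}\prod_ik_{hi}^{\alpha_{hi}}.$$

The constants $\theta_i$, $\alpha_{hi}$, and $y_{0,i}$ are positive, and $\bar\alpha=\max_h\sum_i\alpha_{hi}\le1$. The processes $A_t$ and $\beta_t$ are positive and adapted, each $\ln A_{t,h}$ is bounded, and $\beta_0=1$.

**Proposition 4.3.** *Suppose $\underline\beta\beta_t\le E_t\beta_{t+1}\le\bar\beta\beta_t$ for constants $\underline\beta>0$ and $\bar\beta<1/\bar\alpha$. Then an optimal path exists iff $\sum_t1/E\beta_t=\infty$.*

Mitra (1979) studies existence under variable discounting in the deterministic one-good model. Uncertainty changes the answer. Let the ratios $\beta_{t+1}/\beta_t$ be identically distributed and independent of $\mathcal F_t$, with negative mean logarithm and with mean in $(1,1/\bar\alpha)$. Then $\beta_t$ decays exponentially with probability one, yet no optimal path exists.

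## 5 Concluding Remarks

For interior paths of multisector stochastic models with bounded elasticities, we obtained a TVC that is necessary without any convergence assumption and that characterizes optimality when goods are complements. Under bounds on values or shares, optimality reduces to an imputation rule or to a Cass-type series, and complementarity is not needed.

These results do not contain the abstract theorems of Kamihigashi (2003), which allow kinks and arbitrary state spaces. Our sufficiency results also exclude perfect substitutes. For general economies with elasticities of one or more, Proposition 2.1 shows that an exact criterion must use more than first-order information along the path.

## A Proofs

Section A.1 introduces the quadratic problem behind Theorems 2.1, 2.2, and 3.1. Subscripts are dropped when no confusion can arise.

### A.1 General Results

For an adapted $\mathbb R^J$-valued sequence $z$, define

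$$
\bar z_{t,i}=\sum_{j\in J_i}s_{t,j}z_{t,j},\qquad
V_{t,i}(z)=\sum_{j\in J_i}s_{t,j}(z_{t,j}-\bar z_{t,i})^2,\qquad
\hat z_{t,i}=\sum_ja_{t,ij}z_{t-1,j},
$$

with $\hat z_0=0$. Call $z$ a *variation* if for all $t,i,j$,

$$|z_{t,j}|\le1,\qquad\bar z_{t,i}+V_{t,i}(z)\le\hat z_{t,i}.\tag{A.1}$$

Call it *improving* if $\liminf_TB_T(z)>0$, where $B_T(z)=\sum_{t\le T}E\sum_jb_{t,j}z_{t,j}$.

For bounded $z$, the definition of $R$ gives

$$E\sum_jR_{t,j}z_{t,j}=\bar\mu_tE\sum_jb_{t,j}z_{t,j}+E\sum_iW_{t+1,i}\hat z_{t+1,i}.$$

Summing over $t$, we get

$$\sum_T\mu_TB_T(z)=\sum_tE\Big[\sum_jR_{t,j}z_{t,j}-\sum_iW_{t,i}\hat z_{t,i}\Big].\tag{A.2}$$

In particular, with $\mu_T=1$ and $W=Y^T$,

$$B_T(z)=\sum_{t\le T}E\sum_jX^T_{t,j}(z_{t,j}-\hat z_{t,i(j)}).\tag{A.3}$$

**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *Under Assumption 2.3, if an improving variation exists, then some feasible path with $x^*/2\le x\le2x^*$ overtakes $x^*$.*

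(ii) *Under Assumption 2.4, if $x$ overtakes $x^*$, and either $\rho<0$ or $x\le\bar\lambda x^*$ for a constant $\bar\lambda\ge1$, then an improving variation exists.*

*Proof.* (i) Let $z$ be an improving variation and $\Lambda=\psi_{-r}^{-1}$. Since $\Lambda(0)=\Lambda'(0)=1$, there is $\epsilon>0$ such that on $[-\epsilon,\epsilon]$ we have $1/2\le\Lambda\le2$, $\Lambda'\ge1/2$, and $\epsilon\Lambda''\le1$. Taylor's formula at $\epsilon\bar z_{t,i}$ and (A.1) give

$$\sum_{j\in J_i}s_{t,j}\Lambda(\epsilon z_{t,j})\le\Lambda(\epsilon\bar z_{t,i})+\frac\epsilon2V_{t,i}(z)\le\Lambda(\epsilon\hat z_{t,i}).$$

Put $x_{t,j}=\Lambda(\epsilon z_{t,j})x^*_{t,j}$. By Assumption 2.3, $y_{t,i}\ge\Lambda(\epsilon\hat z_{t,i})y^*_{t,i}$, so $x$ is feasible. The same assumption gives $G_T(x)\ge\epsilon B_T(z)$.

(ii) Now let $\Lambda=\psi_\rho^{-1}$ and $\lambda_{t,j}=x_{t,j}/x^*_{t,j}$. Feasibility and Assumption 2.4 give

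$$\sum_{j\in J_i}s_{t,j}\lambda_{t,j}\le\Lambda\Big(\sum_ja_{t,ij}\psi_\rho(\lambda_{t-1,j})\Big).\tag{A.4}$$

The right side is a power mean, with exponent $\rho$, of the $\lambda_{t-1,j}$ and the constant $1$. It is therefore concave in $\lambda_{t-1}$, and (A.4) also holds for $(1+\lambda)/2$.

Put $\zeta_{t,j}=\psi_\rho((1+\lambda_{t,j})/2)$. Both $\zeta$ and $\hat\zeta$ take values in a bounded interval containing $0$. This interval is $\psi_\rho([1/2,\infty))$ if $\rho<0$, and $\psi_\rho([1/2,\bar\lambda])$ otherwise. By concavity of $\psi_\rho$ and Assumption 2.4, $B_T(\zeta)\ge G_T(x)/2$.

On this interval, $\Lambda''(v)/\Lambda'(v)=(1-\rho)/(1+\rho v)\ge\gamma$ for some constant $\gamma>0$. Integrating twice, we find for $v$ and $v+d$ in the interval that

$$\Lambda(v+d)-\Lambda(v)\ge\Lambda'(v)\frac{e^{\gamma d}-1}{\gamma}\ge\Lambda'(v)(d+\kappa d^2).$$

A constant $\kappa>0$ exists here because $d$ is bounded.

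Take $v=\hat\zeta_{t,i}$ and $d_j=\zeta_{t,j}-\hat\zeta_{t,i}$. Then (A.4) for $(1+\lambda)/2$ yields $\sum_{j\in J_i}s_{t,j}(d_j+\kappa d_j^2)\le0$. Hence $\bar\zeta_{t,i}+\kappa V_{t,i}(\zeta)\le\hat\zeta_{t,i}$. For small $\epsilon\in(0,\kappa]$, the sequence $\epsilon\zeta$ is an improving variation. □

**Lemma A.2.** *Under Assumptions 2.1 and 2.2, TVC (2.3) holds iff there is no improving variation.*

*Proof.* Let $Z$ be the set of adapted sequences with all $|z_{t,j}|\le1$. Define

$$\mathcal L(z;\mu,W)=\sum_T\mu_TB_T(z)+\sum_tE\sum_iW_{t,i}\big[\hat z_{t,i}-\bar z_{t,i}-V_{t,i}(z)\big].\tag{A.5}$$

By (A.2),

$$\mathcal L(z;\mu,W)=\sum_tE\sum_j\big[(R_{t,j}-C_{t,j})z_{t,j}-C_{t,j}(z_{t,j}-\bar z_{t,i(j)})^2\big].\tag{A.6}$$

We claim that

$$\tfrac14\Delta(\mu,W)\le\sup_{z\in Z}\mathcal L(z;\mu,W)\le4\Delta(\mu,W).\tag{A.7}$$

For the upper bound, write $z_j=\bar z_i+d_j$, where $|\bar z_i|\le1$ and $|d_j|\le2$. The terms in $\bar z_i$ contribute at most $|\sum_{j\in J_i}(R_j-C_j)|$. For the remaining terms,

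$$
(R-C)d-Cd^2\le
\begin{cases}
(R-C)^2/(4C)\le(R-C)^2/(R+C)&\text{if }R\le3C,\\
2(R-C)\le4(R-C)^2/(R+C)&\text{if }R>3C.
\end{cases}
$$

For the lower bound, put $e_j=(R_j-C_j)/(R_j+C_j)$ and

$$z_j=\tfrac12\operatorname{sgn}\Big(\sum_{j'\in J_{i(j)}}(R_{j'}-C_{j'})\Big)+\tfrac12e_j.$$

For good $i$, the linear terms in (A.6) sum to $\frac12|\sum(R_j-C_j)|+\frac12\sum(R_j+C_j)e_j^2$. The quadratic penalty is at most $\frac14\sum C_je_j^2$. This proves (A.7).

Suppose $z$ is a variation with $B_T(z)\ge\delta>0$ for all $T\ge N$. If $\bar\mu_N=1$, then (A.5) and (A.7) give $\delta\le\mathcal L(z;\mu,W)\le4\Delta(\mu,W)$. Thus (2.3) fails.

Conversely, suppose the infimum in (2.3) is $\delta>0$ for some $N$. We use the following case of the minimax theorem of Fan (1953). Let $Z$ be a compact convex subset of a Hausdorff topological vector space and $U$ a convex set. If a real function on $Z\times U$ is concave and upper semicontinuous on $Z$ and convex on $U$, then $\inf_U\max_Z=\max_Z\inf_U$.

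Our set $Z$ is compact in the product of the weak* topologies of the spaces $L^\infty(\mathcal F_t;\mathbb R^J)$. The pairs $(\mu,W)$ with $\bar\mu_N=1$ form a convex set on which $\mathcal L$ is affine.

Only finitely many dates contribute to (A.6), and its linear terms are weak* continuous in $z$. Each penalty $E[C_j(z_j-\bar z_i)^2]$ is the supremum, over bounded $\mathcal F_t$-measurable $v$, of the continuous affine functions $E[C_j(2v(z_j-\bar z_i)-v^2)]$. Hence $\mathcal L$ is concave and upper semicontinuous in $z$.

By the minimax theorem and (A.7), some $z\in Z$ satisfies $\mathcal L(z;\mu,W)\ge\delta/4$ for all these pairs. Any $W_{t,i}$ can be an arbitrarily large multiple of the indicator of an event in $\mathcal F_t$, so (A.5) forces (A.1). Taking $W=0$ and $\mu_T=1$ gives $B_T(z)\ge\delta/4$ for every $T\ge N$. □

### A.2 Proofs of Theorems 2.1 and 2.2

Combine Lemma A.2 with parts (i) and (ii) of Lemma A.1, respectively.

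### A.3 Proof of Theorem 2.3

If $W=Y^\mu$, then $R=X^\mu$ and the absolute-value terms in $\Delta$ vanish. So the sum in (2.5) equals $\Delta(\mu,Y^\mu)$, and (2.5) implies (2.3).

For the converse, take any $(\mu,W)$ and put

$$D_{t,i}=|Y^\mu_{t,i}-W_{t,i}|,\qquad e_{t,i}=\Big|\sum_{j\in J_i}R_{t,j}-W_{t,i}\Big|.$$

Then

$$|X^\mu_{t,j}-R_{t,j}|\le E_t\sum_ia_{t+1,ij}D_{t+1,i},\qquad D_{t,i}\le e_{t,i}+\sum_{j\in J_i}|X^\mu_{t,j}-R_{t,j}|.$$

Multiplying the second inequality by $\ell_{t,i}$ and using the first, we obtain

$$E\sum_i\ell_{t,i}D_{t,i}\le LE\sum_ie_{t,i}+E\sum_i(\ell_{t+1,i}-1)D_{t+1,i}.$$

Summing over $t$ gives $\sum_tE\sum_iD_{t,i}\le L\Delta(\mu,W)$. The same bound then holds for $\sum_tE\sum_j|X^\mu_{t,j}-R_{t,j}|$.

Both partial derivatives of $(R-C)^2/(R+C)$ lie in $[-3,1]$. Hence $\Delta(\mu,Y^\mu)\le(1+6L)\Delta(\mu,W)$, and (2.3) implies (2.5).

### A.4 Proof of Proposition 2.1

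One unit of good 1 arrives each period. It is consumed (use 1) or stored (use 2). Storage yields an equal amount of good 2 next period, which is consumed (use 3). Let $y_0=(1,1)$, $M_{-1}=1$, $M_0=4$, and $M_t=2^{2+M_0+\dots+M_{t-1}}$. Let $x^*$ be the path without waste that has $x^*_{t,1}=1/(1+M_t)$. For $\rho\in\{-1,0\}$, put

$$u_t(x)=\psi_\rho(x_1/x^*_{t,1})+M_{t-1}\psi_\rho(x_3/x^*_{t,3}).$$

In both economies $b_t=(1,0,M_{t-1})$, and the only nonzero elasticity is $a_{t+1,22}=1$. Assumptions 2.1–2.5 hold with $r=1$ and $L=2$.

We have $X^\mu_{t,1}=\bar\mu_t$ and $X^\mu_{t,2}=M_t\bar\mu_{t+1}$. For $j=1,2$, the numerator in (2.5) is at most $\mu_t^2$ and the denominator is at least $\bar\mu_t/2$. Use 3 contributes nothing.

If $\mu$ is uniform on $n$ consecutive dates, the sum in (2.5) is thus at most

$$4\sum_t\frac{\mu_t^2}{\bar\mu_t}=\frac4n\sum_{k=1}^n\frac1k,$$

which tends to zero. So for $\rho=-1$, the path $x^*$ is optimal by Theorems 2.3 and 2.2(ii).

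For $\rho=0$, take the path without waste that has $x_{t,1}=x_{t,2}=1/2$. For every $T$,

$$G_T(x)\ge\ln(M_T/2)-(\ln2)\sum_{t=0}^{T-1}M_t=\ln2.$$

Hence $x$ overtakes $x^*$.

### A.5 Proof of Theorem 3.1

By Lemma A.2, it suffices to construct an improving variation when either condition fails.

Suppose (3.1) fails. Then for some $t$ and two uses $j,j'$ of one good $i$, we have $X_{t,j}/s_{t,j}>X_{t,j'}/s_{t,j'}$ with positive probability. Choose $N\ge t$ and $\eta>0$ such that

$$A=\{X^N_{t,j}/s_{t,j}>X_{t,j'}/s_{t,j'},\ s_{t,j}\ge\eta,\ s_{t,j'}\ge\eta\}$$

has positive probability. Both ratios are integrable on $A$. For $0<\epsilon\le\eta/5$, put

$$z_{t,j}=\epsilon1_A/s_{t,j},\qquad z_{t,j'}=-(\epsilon+5\epsilon^2/\eta)1_A/s_{t,j'}.$$

Set all other coordinates through date $t$ to zero. At each later date, give every use the value of $\hat z$ for its good. Since $V_{t,i}(z)\le(5\epsilon^2/\eta)1_A=-\bar z_{t,i}$, the sequence $z$ is a variation. By (A.3), for $T\ge N$,

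$$B_T(z)\ge\epsilon E\,1_A\Big[\frac{X^N_{t,j}}{s_{t,j}}-\frac{X_{t,j'}}{s_{t,j'}}\Big]-\frac{5\epsilon^2}\eta E\,1_A\frac{X_{t,j'}}{s_{t,j'}}.$$

This bound is independent of $T$ and positive for small $\epsilon$.

Now suppose (3.1) holds but (3.2) fails. Choose $N$ with $\sum_{t\ge N}1/m_t\le1/2$. For $t\ge N$ and $j\in J_i$, put $e_{t,j}=s^k_{t,i}/m_t$ if $j\in J^c$, and $e_{t,j}=-s^c_{t,i}/m_t$ if $j\in J^k$. Let $e_{t,j}=0$ in all other cases. Then $\bar e_{t,i}=0$ and $V_{t,i}(e)\le s^c_{t,i}s^k_{t,i}/m_t^2$ for $t\ge N$.

Define recursively

$$z_{t,j}=\hat z_{t,i(j)}+e_{t,j}-V_{t,i(j)}(e).$$

Then $|z_{t,j}|\le\sum_{\tau\ge N}2/m_\tau\le1$, so $z$ is a variation.

Only goods with a consumption use contribute to (A.3). For such a good, (3.1) gives $s^c_{t,i}Y_{t,i}=\sum_{j\in J_i\cap J^c}b_{t,j}$, so $Y_{t,i}$ is finite.

For $t\le T$, we have $X^T_{t,j}=s_{t,j}Y_{t,i}$ on consumption uses and $X^T_{t,j}\le s_{t,j}Y_{t,i}$ on investment uses. On the latter, $X^T_{T,j}=0$. Hence, for $T\ge N$, the quantity $E\sum_jX^T_{t,j}e_{t,j}$ is nonnegative when $t<T$ and equals $1$ when $t=T$.

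Finally, $E\sum_iY^T_{t,i}V_{t,i}(e)\le1/m_t$ for $t\ge N$. By (A.3), $B_T(z)\ge1/2$ for all $T\ge N$.

### A.6 A Value-Loss Inequality

**Lemma A.3.** *Let Assumptions 2.1, 2.2, and 2.4 and (3.1) hold, with $q_t<\infty$ for all $t$. Suppose $x$ is feasible and $G_t(x)\ge\delta>0$ for $t\ge N$. Put $\lambda=x/x^*$, $F(v)=((1-v)^+)^2$, and*

$$P_t=E\sum_jK_{t,j}(1-\lambda_{t,j})^+,\qquad\Phi_t=E\sum_jK_{t,j}F(\lambda_{t,j}).$$

*Then there are a constant $c>0$ and numbers $\Theta_t$ such that for $N\le t<T$,*

$$c\delta\le\Theta_t\le(1+c)P_t,\qquad\delta\le P_t\le q_t,\qquad P_t^2\le q_t\Phi_t,\tag{A.8}$$

$$\Theta_T\ge\Theta_t+\tfrac12E\sum_jK^T_{t,j}F(\lambda_{t,j}).\tag{A.9}$$

*Proof.* We may take $\rho\in[1/2,1)$. The arithmetic–geometric mean inequality gives, for $v\ge0$,

$$v^\rho\le(2\rho-1)v+(2-2\rho)\sqrt v=1+\rho(v-1)-(1-\rho)(\sqrt v-1)^2.\tag{A.10}$$

Let $\mathcal A_{t,i}$ denote averaging with weight $a_{t,ij}$ on $\lambda_{t-1,j}$ and the remaining weight on the value $1$. Put $\nu_{t,i}=\mathcal A_{t,i}[\lambda]$ and $D_{t,i}=\nu_{t,i}-\bar\lambda_{t,i}$, where $\bar\lambda_{t,i}=\sum_{j\in J_i}s_{t,j}\lambda_{t,j}$.

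By (A.4), $\bar\lambda_{t,i}^\rho\le\mathcal A_{t,i}[\lambda^\rho]\le\nu_{t,i}^\rho$. If $\nu_{t,i}>0$, it follows that $\bar\lambda_{t,i}/\nu_{t,i}\le\mathcal A_{t,i}[(\lambda/\nu_{t,i})^\rho]$. Applying (A.10), we get

$$D_{t,i}\ge(1-\rho)\mathcal A_{t,i}\big[(\sqrt\lambda-\sqrt{\nu_{t,i}})^2\big].\tag{A.11}$$

This is trivial if $\nu_{t,i}=0$.

By (3.1) and the limit of (2.4),

$$E\sum_jX_{t,j}(\lambda_{t,j}-1)=E\sum_jK_{t-1,j}(\lambda_{t-1,j}-1)-E\sum_iY_{t,i}D_{t,i},$$

with $K_{-1}=0$. All terms are finite by induction, since $0\le\bar\lambda_{t,i}\le\nu_{t,i}$. Define the cumulative value loss

$$S_T=\sum_{t\le T}E\Big[(1-\rho)\sum_jb_{t,j}(\sqrt{\lambda_{t,j}}-1)^2+\sum_iY_{t,i}D_{t,i}\Big].$$

Summing the preceding identity and using Assumption 2.4 and (A.10), we obtain

$$G_T(x)\le E\sum_jK_{T,j}(1-\lambda_{T,j})-S_T.$$

Thus $\delta+S_t\le P_t$ for $t\ge N$. Put $c=16/(1-\rho)$ and $\Theta_t=\Phi_t+c(\delta+S_t)$. Then (A.8) follows from $\Phi_t\le P_t\le q_t$ and the Cauchy–Schwarz inequality.

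For (A.9), note that $F$ is convex and nonincreasing, with $F(v)\le4(\sqrt v-1)^2$. Moreover,

$$
F(v)-F(v')-F'(v')(v-v')\le(F'(v)-F'(v'))(v-v')\le\frac{2(v-v')^2}{\max\{v,v'\}}\le8(\sqrt v-\sqrt{v'})^2.
$$

Take $v'=\nu_{\tau,i}$ and average. By (A.11) and $\bar\lambda_{\tau,i}\le\nu_{\tau,i}$,

$$\sum_ja_{\tau,ij}F(\lambda_{\tau-1,j})\le F(\bar\lambda_{\tau,i})+\frac8{1-\rho}D_{\tau,i}.\tag{A.12}$$

Fix $T$ and let $w(g)=1/(1-g/2)$ on $[0,1]$. This function is convex, and $1+g/2\le w(g)\le2$. Put

$$\omega_{\tau,j}=w(X^T_{\tau,j}/X_{\tau,j}),\qquad\tilde\omega_{\tau,i}=w(Y^T_{\tau,i}/Y_{\tau,i}).$$

By (3.1), $\sum_{j\in J_i}s_{\tau,j}/\omega_{\tau,j}=1/\tilde\omega_{\tau,i}$. The Cauchy–Schwarz inequality therefore gives

$$Y_{\tau,i}\tilde\omega_{\tau,i}F(\bar\lambda_{\tau,i})\le\sum_{j\in J_i}X_{\tau,j}\omega_{\tau,j}F(\lambda_{\tau,j}).\tag{A.13}$$

The map $(v,v')\mapsto vw(v'/v)$ is convex and positively homogeneous on $\{0\le v'\le v\}$. So (2.4) and Jensen's inequality give, for $\tau\le T$,

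$$X_{\tau,j}\omega_{\tau,j}\le2b_{\tau,j}+E_\tau\sum_ia_{\tau+1,ij}Y_{\tau+1,i}\tilde\omega_{\tau+1,i}.\tag{A.14}$$

Let $\Psi_\tau=E\sum_{i,j}Y_{\tau,i}\tilde\omega_{\tau,i}a_{\tau,ij}F(\lambda_{\tau-1,j})$. Applying (A.12), (A.13), and (A.14) in turn yields

$$\Psi_\tau\le\Psi_{\tau+1}+c(S_\tau-S_{\tau-1}),\qquad1\le\tau\le T.$$

Since $Y^T_{T+1}=0$, we have $\Psi_{T+1}=\Phi_T$. Since $w(g)\ge1+g/2$, we have $\Psi_{t+1}\ge\Phi_t+\frac12E\sum_jK^T_{t,j}F(\lambda_{t,j})$. Summing over $\tau=t+1,\dots,T$ proves (A.9). □

### A.7 Proofs of Theorems 3.2 and 3.3

Necessity follows from Theorem 3.1, together with $m_t\ge\eta q_t$ in the case of Theorem 3.3.

For sufficiency, note that every $q_t$ is finite. In Theorem 3.2 this follows from $q_{t-1}\le E\sum_jb_{t,j}+q_t$, and in Theorem 3.3 from $m_t<\infty$. Suppose some path overtakes $x^*$, and apply Lemma A.3. By (A.9), $\Theta_t$ is nondecreasing for $t\ge N$.

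If $\liminf q_t<\infty$, then $\Theta_t$ has a finite limit $\Theta_\infty$ by (A.8). Letting $T\to\infty$ in (A.9) gives $\Phi_t\le2(\Theta_\infty-\Theta_t)$, so $\Phi_t\to0$. This contradicts $\delta^2\le q_t\Phi_t$ along a subsequence on which $q_t$ is bounded. Theorem 3.2 follows.

Under the hypotheses of Theorem 3.3, (A.8) and (A.9) give

$$\Theta_{t+n}\ge\Theta_t+\kappa\Theta_t^2/q_t,\qquad\kappa=\frac\eta{2(1+c)^2}.$$

We finish with the summation argument of Cass (1972). Since $\kappa\Theta_t/q_t\le1$,

$$\frac1{\Theta_t}-\frac1{\Theta_{t+n}}\ge\frac\kappa{2q_t}.$$

Hence $\sum_{t\ge N}1/q_t\le2n/(\kappa c\delta)<\infty$, a contradiction.

### A.8 Proof of Corollary 3.1

Let $W$ be a competitive valuation. For $t\le T$,

$$W_{t,i}-Y^T_{t,i}=\sum_{j\in J_i\setminus J^c}E_t\sum_ha_{t+1,hj}(W_{t+1,h}-Y^T_{t+1,h}).\tag{A.15}$$

Backward induction using (2.2) gives $0\le W_t-Y^T_t\le(1-\eta)^{T-t+1}W_t$. Thus $W=Y$ and (3.1) holds.

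Conversely, if $x^*$ is optimal, then (3.1) holds. Since $\eta Y_{t,i}\le\sum_{j\in J_i}b_{t,j}$, the sequence $Y$ is integrable and hence is a competitive valuation.

In either case, (3.1) yields

$$\eta E\sum_iY_{t,i}\le q_t\le E\sum_iY_{t,i},\qquad m_t\ge\eta^2q_t,\qquad K^{t+1}_{t,j}\ge\eta K_{t,j}.$$

The last inequality uses $Y^{t+1}_{t+1}\ge\eta Y_{t+1}$. Theorem 3.3 now applies.

### A.9 Proof of Proposition 4.1

Condition (3.1) holds by Theorem 3.1. From (2.4),

$$E\sum_iY_{t,i}\le\sum_{\tau\ge t}E\sum_jb_{\tau,j},$$

with equality under (ii). Since $q_t\le E\sum_iY_{t+1,i}$, case (i) follows.

In case (ii), applying (3.1) to a consumption use shows that each $Y_{0,i}$ is a finite constant. The equality at $t=0$ then implies (i).

### A.10 Proof of Proposition 4.2

Let $\bar b=\sup_tE\sum_jb_{t,j}$. Since $\ell-1\le(1-1/L)\ell$, (2.4) gives

$$E\sum_i\ell_{t,i}Y^T_{t,i}\le L\bar b+(1-1/L)E\sum_i\ell_{t+1,i}Y^T_{t+1,i}.$$

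Hence $q_t\le E\sum_iY_{t,i}\le L^2\bar b$. By Theorem 3.2, $x^*$ is optimal iff $Y$ is competitive.

It remains to show that any competitive $W$ with bounded expectations equals $Y$. The same calculation applied to (A.15) gives

$$0\le E\sum_i\ell_{t,i}(W_{t,i}-Y^T_{t,i})\le(1-1/L)^{T-t+1}LE\sum_iW_{T+1,i}.$$

The right side tends to zero as $T\to\infty$. Since $W\ge Y$, we get $W=Y$.

### A.11 Proof of Proposition 4.3

Feasible quantities are bounded at each date, so Assumption 2.1 holds. An optimal path is interior because its utility is finite in each period. It wastes nothing because waste could be consumed.

Along any interior path without waste, Assumptions 2.3 and 2.4 hold with $\rho=0$. The coefficients are $\theta_i\beta_t$ and $\alpha_{hi}$, so $X$ and $Y$ do not depend on the path. From (2.4),

$$\theta_i\beta_t\le Y_{t,i}\le\frac{\beta_t\sum_h\theta_h}{1-\bar\alpha\bar\beta}.$$

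The value imputed to $k_{hi}$ is $\alpha_{hi}E_tY_{t+1,h}\ge\alpha_{hi}\theta_h\underline\beta\beta_t$.

By Theorem 3.1, the only candidate for optimality is the path with shares $X_{t,j}/Y_{t,i(j)}$. These shares are bounded away from zero, so the path has finite expected utility in each period and Corollary 3.1 applies.

By Section A.8, its unique competitive valuation is $Y$. Since $E\sum_iY_{t,i}$ lies between two positive multiples of $E\beta_t$, condition (3.3) is equivalent to $\sum_t1/E\beta_t=\infty$.
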